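\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}

\title{Limits to the Selection of Minimal Markov Models\\ with Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal Markov model groups the pasts of a source according to the law of the next symbol. For chains of finite order the grouping can be selected consistently. We ask how much of this survives without finite order, for stationary ergodic sources on a finite alphabet that have finitely many next-symbol laws, all strictly positive. We show that no method estimates the number of classes consistently. This holds even for binary sources whose context tree has at most one infinite branch and whose set of transition probabilities is known to be $\{1/4,3/4\}$ or $\{1/4,1/2,3/4\}$. We then give necessary and sufficient conditions for an integer-valued function of the set of laws to be estimable. For functions defined on all finite sets of laws and having $\sigma$-compact level sets, three regimes appear. Under a known tail bound on the context length, every such function is estimable. If the context length is only almost surely finite, the estimable functions are those determined by the convex hull of the laws. With no assumption on the memory, the only estimable affine invariants are the functions of the dimension.
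\end{abstract}

\section{Introduction}

The subject of this paper is a stationary source over a finite alphabet $A$ whose next symbol is always drawn from one of finitely many laws. \citet{GG10} introduced these sources, for Markov chains of finite order $M$, under the name of minimal Markov models. They partition $A^M$ into classes of states with a common transition law, and show that the Bayesian information criterion (BIC) finds the partition eventually almost surely. The models were developed further as partition Markov models \citep{GG17} and as sparse Markov chains \citep{JXCK14,MLM22}. In all these works the order is finite.

There is good reason to try to remove that assumption. \citet{GG10} point out that the classes can be obtained by merging the leaves of a context tree, and \citet{CT06} proved that BIC estimates the context tree of every stationary ergodic source consistently, up to any fixed depth. \citet{MW07} showed that one can decide in the limit whether a given word determines the law of the next symbol. So each context can be found, and any two contexts can be compared. One might expect that finitely many classes can then be counted.

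We prove that they cannot be counted, by BIC or by any other method, and we determine what can be estimated instead. The obstruction is geometric. A law lying in the convex hull of other laws can be imitated, for as long as desired, by a rule that chooses among those laws using the remote past. We show that this obstruction and a limiting form of it account for everything that is lost with finite order. The outcome is an exact criterion, valid for every integer-valued function of the set of laws and every prior restriction on that set. Throughout, the laws are assumed strictly positive.

The closest negative results concern other quantities. \citet{MW05} showed that almost sure finiteness of the context length cannot be tested. \citet{GL15} showed that the context tree has no nontrivial upper confidence bounds. \citet{R10} showed that equality of two B-processes cannot be tested, and \citet{OW07} that entropy is the only finitely observable isomorphism invariant; our Corollary~\ref{cdim} has a similar form. On the positive side, \citet{DP94} gave topological conditions for consistent testing from independent data, and \citet{N06} gave sufficient conditions for ergodic data. \citet{R09} characterized the hypotheses that can be tested against their complement at a prescribed level, which is a different requirement from ours. We know of no earlier result on estimating the number of classes when the memory is unbounded.

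Several of our tools are borrowed. Defeating an estimator by a rapidly converging sequence of processes is the method of \citet{MW05} and \citet{R10}, among others. We use it in a form modelled on the locking sequences of \citet{BB75}. Testing a list of compact hypotheses in order follows \citet{DP94}. Markers, and the use of the source as its own supply of randomness, come from finitary coding \citep{KS77}.

Section~\ref{models} defines the models and states the lower bound (Theorem~\ref{tlower}), the criterion (Theorem~\ref{tcrit}) and its consequences. Section~\ref{algo} gives an algorithm that succeeds whenever the criterion holds. Conclusions are in Section~\ref{conclu}, and the theorems are proved in Section~\ref{proofs}.

\section{Minimal models with unbounded memory}\label{models}

\subsection{Notation}

Let $|A|\ge2$ and fix a letter $a\in A$. Write $x_m^n$ for $x_m\ldots x_n$, and $a^r$ for $r$ copies of $a$. For a word $w$ of length $|w|$, let $[w]$ be the set of pasts $x_{-\infty}^{-1}$ that end in $w$.

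Let $\Delta$ be the set of strictly positive probability vectors on $A$, with the total variation distance $\|p-p'\|=\frac12\sum_b|p(b)-p'(b)|$. A \emph{configuration} is a finite nonempty subset of $\Delta$. For $\gamma=(\gamma_1,\ldots,\gamma_k)\in\Delta^k$, repetitions allowed, $\{\gamma\}$ is the set of entries of $\gamma$ and $\conv\gamma$ is their convex hull.

A \emph{source} is the law $\mu$ of a stationary ergodic process $(X_t)_{t\in\mathbb Z}$ with values in $A$. Its next-symbol law is
\[
g_\mu=\mu(X_0=\cdot\mid X_{-\infty}^{-1}).
\]
A \emph{B-process} is a stationary coding of an i.i.d.\ process.

\subsection{Classes and context trees}

\begin{definition}
We denote by $\cE$ the set of sources for which $g_\mu$ belongs almost surely to some configuration. For $\mu\in\cE$, let $\Lambda(\mu)$ be the set of values that $g_\mu$ takes with positive probability. The \emph{classes} of $\mu$ are the sets $\{g_\mu=\lambda\}$, $\lambda\in\Lambda(\mu)$. Their number is $K=|\Lambda(\mu)|$.
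\end{definition}

For a chain of order $M$ the classes form the minimal good partition of \citet{GG10}.

\begin{definition}
A word $w$ is a \emph{memory word} of $\mu$ if $\mu[w]>0$ and $g_\mu$ is almost surely constant on $[w]$. The \emph{context length} $\ell$ is the length of the shortest memory word in which the past ends, with $\ell=\infty$ if there is none. Given a positive sequence $\tau(k)\to0$, put
\begin{align*}
\cM&=\{\mu\in\cE:\ \ell\text{ is bounded}\},\\
\cT_\tau&=\{\mu\in\cE:\ \mu(\ell>k)=O(\tau(k))\},\\
\cT&=\{\mu\in\cE:\ \ell<\infty\text{ almost surely}\}.
\end{align*}
A source in $\cE$ is \emph{single-branch} if every past other than $\ldots aaa$ ends in a memory word.
\end{definition}

Thus $\cM\subset\cT_\tau\subset\cT\subset\cE$. The set $\cM$ consists of the finite order chains with positive transitions, which are mixing and hence B-processes. The sources in $\cT$ are described by a context tree that may be infinite. Single-branch sources belong to $\cT$, and their tree has at most one infinite branch.

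\subsection{A lower bound}

\begin{thm}\label{tlower}
Let $\Lambda_0$ and $\Lambda_1$ be configurations with $\Lambda_0\subsetneq\Lambda_1\subset\conv\Lambda_0$. Let $\varphi_n:A^n\to\{0,1\}$ satisfy $\nu(\varphi_n(X_1^n)=1)\to1$ for every $\nu\in\cM$ with $\Lambda(\nu)=\Lambda_1$. Then there is a single-branch B-process $\mu$ with $\Lambda(\mu)=\Lambda_0$ such that
\[
\limsup_{n\to\infty}\mu(\varphi_n(X_1^n)=1)=1 .
\]
\end{thm}

\begin{example}
Let $A=\{0,1\}$ and identify a law with the probability it gives to $1$. Take $\Lambda_0=\{1/4,3/4\}$ and $\Lambda_1=\{1/4,1/2,3/4\}$. Consider any estimator of $K$ that is consistent on chains of finite order. By Theorem~\ref{tlower} there is a single-branch source with two classes on which it reports three, with probability tending to one along a sequence of sample sizes. The candidate laws are known and well separated, and the estimator of \citet{CT06} recovers each level of the tree of this source. The same pair shows that $\Lambda(\mu)$ has no consistent estimator on $\cT$ in the Hausdorff distance.
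\end{example}

\subsection{Estimable features}

Let $\cH$ be any family of configurations. It represents what is known about the laws in advance. A \emph{feature} is a function $F:\cH\to\{0,1,2,\ldots\}$, the main example being $F(\Lambda)=|\Lambda|$.

\begin{definition}
A feature $F$ is \emph{estimable} on $\cC\subset\cE$ if there are functions $\hat F_n$ on $A^n$ such that
\[
\mu\big(\hat F_n(X_1^n)=F(\Lambda(\mu))\big)\to1
\]
for every $\mu\in\cC$ with $\Lambda(\mu)\in\cH$. It is \emph{strongly estimable} if the $\hat F_n$ can be chosen so that, for each such $\mu$, the equality holds eventually almost surely.
\end{definition}

The criterion uses three successively weaker relations between a configuration $\Lambda$ and a vector $\gamma\in\Delta^k$. The third depends on a radius $\rho>0$.
\begin{itemize}
\item[(R1)] $\Lambda=\{\gamma\}$.
\item[(R2)] $\{\gamma\}\subset\Lambda\subset\conv\gamma$.
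\item[(R3)] $\Lambda\subset\conv\gamma$, and $\dist(\gamma_i,\Lambda)<\rho$ for every $i$.
\end{itemize}

\begin{definition}\label{dcover}
Let $j\in\{1,2,3\}$. A \emph{cover of type $j$} for $F$ is a countable collection of compact sets $S_m\subset\Delta^{k_m}$, with values $v_m$ and, if $j=3$, radii $\rho_m>0$, such that
\begin{itemize}
\item[(a)] every $\Lambda\in\cH$ equals $\{\gamma\}$ for some $m$ and some $\gamma\in S_m$;
\item[(b)] if $\Lambda\in\cH$ and $\gamma\in S_m$ satisfy (R$j$), with $\rho=\rho_m$ if $j=3$, then $F(\Lambda)=v_m$.
\end{itemize}
\end{definition}

\begin{thm}\label{tcrit}
Let $F$ be a feature on an arbitrary family $\cH$, and let $(\cC,j)$ be one of
\[
(\cM,1),\qquad(\cT_\tau,1),\qquad(\cT,2),\qquad(\cE,3).
\]
The following are equivalent:
\begin{itemize}
\item[(i)] $F$ is estimable on $\cC$;
\item[(ii)] $F$ is strongly estimable on $\cC$;
\item[(iii)] $F$ has a cover of type $j$.
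\end{itemize}
For $j=2$ they are also equivalent to estimability on the set $\cB_2$ of single-branch B-processes. For $j=3$ they are also equivalent to estimability on the set $\cB_3$ of B-processes in $\cE$.
\end{thm}

\subsection{Convex hull and dimension}

Under mild conditions the criterion becomes purely geometric. The \emph{level sets} of $F$ are the sets
\[
\{\gamma\in\Delta^k:\ \text{the entries are distinct},\ \{\gamma\}\in\cH,\ F(\{\gamma\})=v\},\qquad k\ge1,\ v\ge0 .
\]
A semialgebraic set is a finite union of locally closed sets, so it is $\sigma$-compact.

\begin{corollary}\label{chull}
Suppose that the level sets of $F$ are $\sigma$-compact. Then $F$ is strongly estimable on every $\cT_\tau$. It is estimable on $\cT$ if and only if
\begin{equation}\label{nested}
F(\Lambda)=F(\Lambda')\quad\text{whenever }\Lambda,\Lambda'\in\cH\text{ and }\Lambda\subset\Lambda'\subset\conv\Lambda .
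\end{equation}
The necessity of \eqref{nested} holds without the assumption on the level sets. If $\cH$ contains all configurations, \eqref{nested} says that $F(\Lambda)$ depends only on $\conv\Lambda$.
\end{corollary}

\begin{proof}
Write each level set as a countable union of compact sets. This gives a cover of type 1, which is of type 2 under \eqref{nested}. Conversely, take a cover of type 2 and $\gamma\in S_m$ with $\{\gamma\}=\Lambda$. Both $\Lambda$ and $\Lambda'$ satisfy (R2) with $\gamma$, so both have value $v_m$. For the last statement, compare $\Lambda$ with the vertex set of $\conv\Lambda$.
\end{proof}

\begin{Remark}
The sequence $\tau$ may tend to zero arbitrarily slowly. So Theorem~\ref{tlower} becomes false if any fixed rate of decay is imposed on $\mu(\ell>k)$.
\end{Remark}

Call $F$ \emph{stable from inside} if every $\Lambda\in\cH$ has a radius $\rho>0$ with the following property: $F(\Lambda')=F(\Lambda)$ whenever $\Lambda'\in\cH$, $\Lambda'\subset\conv\Lambda$, and $\dist(\lambda,\Lambda')<\rho$ for all $\lambda\in\Lambda$.

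\begin{corollary}\label{cstable}
A feature that is estimable on $\cE$ is stable from inside. The converse holds if $F$ has finitely many nonempty level sets and they are semialgebraic.
\end{corollary}

\begin{proof}
The first statement follows from (a) and (b) for a cover of type 3. For the converse, fix $k$, $v$ and a rational $\rho>0$. Consider the set of $\gamma\in\Delta^k$ such that $F(\Lambda')=v$ for all $\Lambda'\in\cH$ satisfying (R3) with $\gamma$. It is semialgebraic by the Tarski--Seidenberg theorem, and so is a countable union of compact sets. All these compact sets satisfy (b), and stability gives (a).
\end{proof}

Let $\dim\Lambda$ be the dimension of the affine hull of $\Lambda$. Call $F$ an \emph{affine invariant} if $F(\Lambda)=F(\Lambda')$ whenever an affine bijection between the affine hulls carries $\Lambda$ onto $\Lambda'$. Examples are the number of classes and the number of vertices of $\conv\Lambda$.

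\begin{corollary}\label{cdim}
Let $\cH$ contain all configurations. An affine invariant is estimable on $\cE$ if and only if it is a function of $\dim\Lambda$.
\end{corollary}

\begin{proof}
The set of $\gamma\in\Delta^k$ with $\dim\{\gamma\}=d$ is $\sigma$-compact, and the set with $\dim\{\gamma\}\ge d$ is open. So each compact subset of the former has a radius $\rho$ such that moving the entries by less than $\rho$ does not lower the dimension. With this radius, (R3) implies both $\dim\Lambda\le d$ and $\dim\Lambda\ge d$. Hence the dimension has a cover of type 3.

Conversely, let $F$ be an estimable affine invariant. It is constant on singletons, so fix $1\le d<|A|$. By Corollary~\ref{chull}, $F$ depends only on the convex hull. For a $d$-dimensional polytope $P\subset\mathbb R^d$, let $G(P)$ be the value of $F$ on the vertices of an injective affine image of $P$ in $\Delta$. This is well defined, and unchanged by translations and dilations of $P$.

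Let $P_n\to P$ in the Hausdorff distance, all being $d$-dimensional polytopes. Suppose first that $P_n\subset P$. Apply stability from inside to the image of the set formed by the vertices of $P_n$ and the points of $P_n$ nearest to the vertices of $P$. This gives $G(P_n)=G(P)$ for large $n$. In general, place the origin in the interior of $P$. There are $t_n\to1$ with $t_nP_n\subset P$, so again $G(P_n)=G(t_nP_n)=G(P)$ for large $n$. Thus $G$ is locally constant. Any two $d$-dimensional polytopes are joined by the path of Minkowski sums $(1-t)P+tP'$, so $G$ is constant.
\end{proof}

\begin{example}
Table~\ref{tab} shows when the number of classes is estimable. Its first two columns follow from Corollary~\ref{chull}. For affinely independent laws we have $K=\dim\Lambda+1$, and Corollary~\ref{cdim} applies. Cutting a small corner off a triangle produces a convex quadrilateral, so on configurations in convex position $K$ is not stable from inside. The three regimes are therefore distinct.
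\end{example}

\begin{table}[ht]
\centering
\caption{Existence of a consistent estimator of the number of classes, for $|A|\ge3$.}\label{tab}
\medskip
\begin{tabular}{l|c|c|c}
Known about the laws & $\cM$ or $\cT_\tau$ & $\cT$ & $\cE$\\
\hline
nothing & yes & no & no\\
each is a vertex of their convex hull & yes & yes & no\\
they are affinely independent & yes & yes & yes
\end{tabular}
\end{table}

\section{Estimation algorithm}\label{algo}

Put $D_n=\lfloor\frac14\log_{|A|}n\rfloor$. For a word $w$ with $|w|\le D_n$, let
\[
T_n(w)=\{t:\ D_n<t\le n,\ X_{t-|w|}^{t-1}=w\},\qquad N_n(w)=|T_n(w)| .
\]
Let $\hat p_n(w)$ be the empirical law of the symbols $X_t$, $t\in T_n(w)$, and put $\hat g_{n,t}=\hat p_n(X_{t-D_n}^{t-1})$. We say that a set $C\subset\Delta$ \emph{fits} $w$ if $N_n(w)=0$ or
\[
N_n(w)\,\dist(\hat p_n(w),C)\le n^{2/3}.
\]
When $\tau$ is given, fix integers $d_1<d_2<\cdots$ with $\tau(d_h)\le4^{-h}$.

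We use four tests of a vector $\gamma\in\Delta^k$. They involve words $w_1,\ldots,w_k$, an integer $r\ge1$ and a radius $\rho$.
\begin{itemize}
\item[(H)] $\conv\gamma$ fits every word of length at most $D_n$.
\item[(W)] For each $i$, we have $|w_i|\le D_n$ and $N_n(w_i)>0$, and the singleton $\{\gamma_i\}$ fits every word of length at most $D_n$ that ends in $w_i$.
\item[(T)] For each $h\ge r$ with $d_h\le D_n$, the sum of $N_n(w)$ over the words $w\in A^{d_h}$ that $\{\gamma\}$ does not fit is at most $2^{-h}n$.
\item[(V)] For each $i$, $\ \frac1n\sum_{D_n<t\le n}\big(\rho-\|\hat g_{n,t}-\gamma_i\|\big)_+\ge1/r$.
\end{itemize}
Test (W) is a variant of the memory word test of \citet{MW07}.

\begin{Algorithm}\label{alg}
The input is a sample $X_1^n$ and a cover of type $j$, together with $\tau$ if $j=1$.
\begin{itemize}
\item[1] List the \emph{candidates} in an order that does not depend on $n$ or on the sample. They are the tuples $(m,w_1,\ldots,w_{k_m},r)$, where $m$ indexes a set of the cover, the $w_i$ are words, and $r\ge1$ is an integer.
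\item[2] Accept a candidate if some $\gamma\in S_m$ passes
\[
\text{(W) and (T) if }j=1,\qquad\text{(H) and (W) if }j=2,\qquad\text{(H) and (V) if }j=3,
\]
with $\rho=\rho_m$ in (V).
\item[3] Return $\hat F_n=v_m$ for the first accepted candidate among the first $n$. If there is none, return $0$.
\end{itemize}
\end{Algorithm}

\begin{thm}\label{talg}
Let $(\cC,j)$ be $(\cT_\tau,1)$, $(\cT,2)$ or $(\cE,3)$, and run Algorithm~\ref{alg} with a cover of type $j$ for $F$. For every $\mu\in\cC$ with $\Lambda(\mu)\in\cH$, we have $\hat F_n=F(\Lambda(\mu))$ eventually almost surely.
\end{thm}

The algorithm establishes existence. We make no claim about its computational cost, which depends on how the cover is presented.

\section{Conclusions}\label{conclu}

For counting the classes of a source with positive transitions, finite order can be weakened to any known tail bound on the context length. It cannot be weakened to almost sure finiteness of that length. In particular, no rule for merging the leaves of a consistently estimated context tree finds the number of classes of every source in $\cT$.

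What remains is governed by the position of the laws in the simplex. On $\cT$ the laws that are vertices of the convex hull can be counted and the others cannot. On $\cE$ even the vertices cannot be counted when $|A|\ge3$, although the dimension can be found. Without prior restrictions on the laws, the only question about $K$ that can be answered in either setting is whether $K=1$, that is, whether the symbols are independent. Indeed $K=1$ means $\dim\Lambda=0$, and \eqref{nested}, applied to points on a segment, forces an estimable function of $K$ to be constant on $K\ge2$.

We have not treated laws with zero entries or infinite alphabets.

\section{Proofs}\label{proofs}

A \emph{kernel of order $M$} is a map $g$ from pasts to $\Delta$ that depends only on the last $M\ge1$ symbols. It has a unique stationary chain $\mu_g\in\cM$. Every word has positive probability under $\mu_g$, so $\Lambda(\mu_g)$ is the range of $g$.

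If $\gamma\in\Delta^k$ and $I$ maps pasts to $\{1,\ldots,k\}$ and depends on finitely many symbols, we write $\mu_{I,\gamma}$ for the chain with kernel $\gamma_{I(\cdot)}$. Its finite-dimensional laws are continuous in $\gamma$. We call $I$ a \emph{labelling} if it is also onto. In that case $\Lambda(\mu_{I,\gamma})=\{\gamma\}$.

The distance $\bar d(\mu,\nu)$ is the minimum of $P(X_0\ne X'_0)$ over stationary couplings of $\mu$ and $\nu$. The laws of $n$ consecutive symbols under $\mu$ and $\nu$ thus differ by at most $n\bar d(\mu,\nu)$ in total variation. We use two classical facts \citep[Section I.9 and Chapter IV]{S96}. The stationary processes form a complete space under $\bar d$. A $\bar d$-limit of mixing finite order Markov chains is a B-process, and in particular is ergodic.

\subsection{Imitating a mixture of laws}

The first lemma replaces a random choice among the laws $\gamma_i$ by a choice that is a function of the past.

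\begin{lemma}\label{lpure}
Let $\gamma\in\Delta^k$. Let $\alpha$ map pasts to probability vectors on $\{1,\ldots,k\}$ and depend only on the last $M$ symbols. Put $g=\sum_i\alpha_i\gamma_i$. Let $\pi_n$ be the law of $(X_{-n}^{-1},Y)$, where $X$ has law $\mu_g$ and, given the past, $Y$ has law $\alpha(X_{-\infty}^{-1})$. Then there are maps $J_q$, $q\ge1$, from pasts to $\{1,\ldots,k\}$, each depending on finitely many symbols, such that
\begin{itemize}
\item[(i)] $\alpha_{J_q(x)}(x)>0$ for every past $x$;
\item[(ii)] for every $n$, the law of $(X_{-n}^{-1},J_q(X_{-\infty}^{-1}))$ under $\mu_{J_q,\gamma}$ tends to $\pi_n$ as $q\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta=\min_{i,b}\gamma_i(b)$. In every process below, each letter has conditional probability between $\delta$ and $1-\delta$. The \emph{state} is the word formed by the last $M$ symbols.

Let $\cU$ be the set of maps $u:A^M\to\{1,\ldots,k\}$ with $\alpha_{u(s)}(s)>0$ for all $s$. Give it the law $Q(u)=\prod_s\alpha_{u(s)}(s)$. To \emph{use} $u$ in state $s$ means to take the label $u(s)$ and draw the next symbol from $\gamma_{u(s)}$. If independent maps of law $Q$ are used at successive times, the symbols form a chain with kernel $g$ and each label has conditional law $\alpha$. Fix $u_0\in\cU$.

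\emph{Step 1: one cycle.} Let $R<T$ be positive integers with $q$ dividing $T-R$. Start in state $s$ and use $u_0$ for $R$ steps. The resulting word has a law whose atoms are at most $(1-\delta)^R$. Hence there is a map $\Phi_s:A^R\to\cU^q$ that carries this law to within
\[
\varepsilon=|\cU|^q(1-\delta)^R
\]
of $Q^q$ in total variation. To construct it, represent both laws by partitions of $[0,1)$ into intervals, and send each interval of the first to the interval of the second containing its left endpoint. At most $|\cU|^q$ intervals of the first partition are cut by the second.

A \emph{cycle} started in state $s$ lasts $T$ steps. It uses $u_0$ for $R$ steps, and applies $\Phi_s$ to the symbols produced to obtain $\mathbf u=(u_1,\ldots,u_q)$. The remaining steps are divided into \emph{periods} of length $q$. Each period uses $u_1,\ldots,u_q$ in this order.

For $0\le e<T$, consider the pair formed by the $n$ symbols preceding step $e+1$ of a cycle and the label at that step. Let $\varepsilon_e\le1$ be the largest total variation distance between its law and $\pi_n$, over all pasts preceding the cycle.

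Suppose that this step has place $p>n$ in its period. Given everything before the period, the law of the pair depends only on $\mathbf u$ and on the state $s'$ at the beginning of the period. Call it $\kappa(\mathbf u,s')$. Run two copies with the same $\mathbf u$ and different initial states, coupled maximally at each step. At each step they agree with conditional probability at least $\delta$, and after $M$ consecutive agreements they have the same symbols and labels from then on. Therefore $\kappa(\mathbf u,s')$ is within $(1-\delta^M)^{\lfloor(p-n-1)/M\rfloor}$ of
\[
\bar\kappa(\mathbf u)=\sum_{s''\in A^M}\mu_g[s'']\,\kappa(\mathbf u,s'').
\]
The average of $\bar\kappa$ under $Q^q$ is exactly $\pi_n$. So $\varepsilon_e\le\varepsilon+(1-\delta^M)^{\lfloor(p-n-1)/M\rfloor}$. Bounding $\varepsilon_e$ by $1$ at the other steps, we get
\begin{equation}\label{cycle}
\frac1T\sum_{e=0}^{T-1}\varepsilon_e\le\frac RT+\varepsilon+\frac{n+M\delta^{-M}}q .
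\end{equation}

\emph{Step 2: a clock of finite order.} Let $W\ge1$, and let $H$ be a positive multiple of $T$. There is a \emph{marker} at time $t$ if $X_{t-W}^{t-1}=a^W$. Let $\sigma_t$ be the least $\sigma\ge0$ for which there is a marker at $t-\sigma$, or $\infty$ if there is none.

If $\sigma_0<H$, let $e$ be the remainder of $\sigma_0$ modulo $T$, and let $J_q$ be the label prescribed at time $0$ by a cycle started at time $-e$. Otherwise let $J_q=u_0(X_{-M}^{-1})$. Then $J_q$ depends on at most the last $H+W+M$ symbols and satisfies (i).

Write $\mu=\mu_{J_q,\gamma}$ and $\beta=T(1-\delta)^W$. For $0\le e<T$ let
\[
Z_e=\{\sigma_{-e}<H,\ \sigma_{-e}\equiv0\bmod T\},\qquad
C_e=\{\sigma_0<H,\ \sigma_0\equiv e\bmod T\}.
\]
The event $C_e$ is the part of $Z_e$ on which there is no marker at times $-e+1,\ldots,0$. Thus $\mu(Z_e\setminus C_e)\le\beta$. The $C_e$ are disjoint and the $Z_e$ all have the same probability, so
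\[
\mu(C_e)\le\mu(Z_0)\le1/T+\beta .
\]

The event $Z_e$ is determined by the symbols before time $-e$. On it, the process follows a cycle started at $-e$ until the next marker. It can therefore be coupled with an uninterrupted cycle so that, on $C_e$, both give the same pair $(X_{-n}^{-1},\text{label at }0)$. For any event $V$ concerning this pair, it follows that
\[
|\mu(C_e\cap V)-\mu(C_e)\pi_n(V)|\le2\beta+\varepsilon_e\mu(C_e).
\]
Looking at disjoint blocks of length $W$ gives $\mu(\sigma_0\ge H)\le(1-\delta^W)^{\lfloor H/W\rfloor}$. Summing over $e$ and using \eqref{cycle},
\[
|\mu(V)-\pi_n(V)|\le\frac{n+M\delta^{-M}}q+\varepsilon+\frac RT+3T\beta+(1-\delta^W)^{\lfloor H/W\rfloor}.
\]
Given $q$, choose $R$, $T$, $W$ and $H$, in this order, so that each of the last four terms is at most $1/q$. These choices do not depend on $n$, and (ii) follows.
\end{proof}

For labellings $I,J$ and an integer $r\ge1$, we say that $J$ is \emph{$(2,r)$-close} to $I$ if $J=I$ outside $[a^r]$. Given $\gamma$, we say that $J$ is \emph{$(3,r)$-close} to $I$ if $\mu_{J,\gamma}(J\ne I)<1/r$.

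\begin{lemma}\label{linsert}
Let $\gamma\in\Delta^k$, let $I$ be a labelling, let $r\ge1$ and $j\in\{2,3\}$. Put $\theta=0$ if $j=2$, and $\theta=1/(2r)$ if $j=3$. Suppose that the configuration $\Lambda\subset\conv\gamma$ meets $(1-\theta)\gamma_i+\theta\conv\gamma$ for every $i$. Then there is $\nu\in\cM$ with $\Lambda(\nu)=\Lambda$ which is the limit, in finite-dimensional laws, of chains $\mu_{J,\gamma}$ whose labellings $J$ are $(j,r)$-close to $I$.
\end{lemma}

\begin{proof}
Let $\delta=\min_{i,b}\gamma_i(b)$. For each $i$ choose a probability vector $c^i$ on $\{1,\ldots,k\}$ with $c^i_i\ge1-\theta$ and $\sum_lc^i_l\gamma_l\in\Lambda$. Choose $M'$ larger than both $r$ and the order of $I$, with $(1-\delta)^{M'}<1/(2r)$. Put $M=M'+|\Lambda|$.

Outside $[a^{M'}]$ let $\alpha(x)=c^{I(x)}$. At least $|\Lambda|$ words of length $M$ end in $a^{M'}$, and $\Lambda\subset\conv\gamma$. So on $[a^{M'}]$ we can define $\alpha$, as a function of the last $M$ symbols, in such a way that $g=\sum_l\alpha_l\gamma_l$ maps $[a^{M'}]$ onto $\Lambda$. Then $\nu=\mu_g$ has $\Lambda(\nu)=\Lambda$.

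Take $Y$ and $J_q$ from Lemma~\ref{lpure}, so that $\mu_{J_q,\gamma}\to\nu$. Since $M'$ exceeds the order of $I$, the map $I$ takes all its values outside $[a^{M'}]$. Hence $Y$ takes every value with positive probability, and $J_q$ is onto for large $q$. If $j=2$, part (i) of that lemma gives $J_q=I$ outside $[a^{M'}]\subset[a^r]$. If $j=3$, part (ii) gives
\[
\mu_{J_q,\gamma}(J_q\ne I)\to P(Y\ne I)\le\theta+(1-\delta)^{M'}<1/r.\qedhere
\]
\end{proof}

\subsection{Passing to unbounded memory}

The next estimate is a standard coupling bound. What matters is that its constant does not involve the order of the second kernel.

\begin{lemma}\label{lcouple}
Let $g$ be a kernel of order $M$ and $f$ a kernel of any finite order, both with all entries at least $\delta>0$. Then
\[
\bar d(\mu_f,\mu_g)\le M\delta^{-M}\int\|f-g\|\,d\mu_f .
\]
\end{lemma}

\begin{proof}
Couple the next symbols of the two chains maximally, given both pasts. This defines a finite order chain on $A\times A$, and any stationary version of it has marginals $\mu_f$ and $\mu_g$. At each step the symbols agree with conditional probability at least $\delta$. Call a time \emph{clean} if they agree at the $M$ preceding times. A given time is both clean and a disagreement with probability at most $\varepsilon=\int\|f-g\|\,d\mu_f$.

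Suppose there is a disagreement at time $0$. Let $-s\le0$ be the last clean time up to $0$, which exists almost surely. There is a disagreement at $-s$, and there is one in every block of $M$ consecutive times within $(-s,0]$. So the probability of a disagreement at $0$ is at most $\sum_{s\ge0}\varepsilon(1-\delta^M)^{\lfloor s/M\rfloor}=\varepsilon M\delta^{-M}$.
\end{proof}

\begin{lemma}\label{llock}
Let $\gamma\in\Delta^k$ and $j\in\{2,3\}$, and let $E_n$ be an event determined by $X_1^n$ for each $n$. Suppose that $\liminf_n\mu(E_n)>0$ for every $\mu\in\cB_j$ with $\Lambda(\mu)=\{\gamma\}$. Then there are a labelling $I$ and an integer $r\ge1$ such that
\begin{equation}\label{lock}
\mu_{J,\gamma}(E_n)\ge1/r\quad\text{for all $n\ge r$ and all labellings $J$ that are $(j,r)$-close to $I$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{lock} fails for every pair $(I,r)$. Let $\delta=\min_{i,b}\gamma_i(b)$. We construct labellings $I_h$ of orders $M_1<M_2<\cdots$ and integers $r_h,n_h$, and write $\mu_h=\mu_{I_h,\gamma}$.

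Start from any labelling $I_1$, and put $\eta_h=\delta^{M_1}2^{-h-2}$. Given $I_h$ and $n_1,\ldots,n_{h-1}$, let $L_h=M_h+n_1+\cdots+n_{h-1}$. Choose $r_h$, larger than its predecessors, with
\[
M_h\delta^{-M_h}\max\{1/r_h,(1-\delta)^{r_h}\}\le\eta_h/L_h .
\]
Since \eqref{lock} fails for $(I_h,r_h)$, there are $n_h\ge r_h$ and a labelling $I_{h+1}$ that is $(j,r_h)$-close to $I_h$ such that $\mu_{h+1}(E_{n_h})<1/r_h$. For either value of $j$,
\[
\mu_{h+1}(I_{h+1}\ne I_h)\le\max\{1/r_h,(1-\delta)^{r_h}\}\le\eta_h .
\]

By Lemma~\ref{lcouple}, $\bar d(\mu_{h+1},\mu_h)\le\eta_h/L_h$. Hence $\mu_h$ converges in $\bar d$ to a B-process $\mu$, and $\bar d(\mu_h,\mu)\le2\eta_h/L_h$. The laws of $L_h$ consecutive symbols under $\mu_h$ and $\mu$ thus differ by at most $2\eta_h$. Using this with $h+1$ in place of $h$, we get
\begin{equation}\label{limit}
\mu(E_{n_h})\le1/r_h+\eta_h,\qquad\mu(I_{h+1}\ne I_h)\le2\eta_h .
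\end{equation}
The first bound gives $\liminf_n\mu(E_n)=0$. To reach a contradiction we show that $\mu\in\cB_j$ and $\Lambda(\mu)=\{\gamma\}$.

By the second bound and the Borel--Cantelli lemma, $I_h$ is eventually equal to a limit $I_\infty$, $\mu$-almost surely. For a word $w$ with $|w|\le M_h$ and a letter $b$,
\[
\mu_h([w]\cap\{X_0=b\})=\int_{[w]}\gamma_{I_h}(b)\,d\mu_h ,
\]
and the right side is within $2\eta_h$ of the same integral under $\mu$. Letting $h\to\infty$ shows that $g_\mu=\gamma_{I_\infty}$. In particular $\mu[w]\ge\delta^{|w|}$ for every $w$. For each label $i$, \eqref{limit} now gives
\[
\mu(I_\infty=i)\ge\mu(I_1=i)-\sum_{h\ge1}2\eta_h\ge\delta^{M_1}/2 .
\]
So $\mu\in\cB_3$ and $\Lambda(\mu)=\{\gamma\}$.

If $j=2$, then $I_\infty=I_h$ outside $[a^{r_h}]$. Every past other than $\ldots aaa$ lies outside some $[a^{r_h}]$, and its last $\max\{r_h,M_h\}$ symbols then form a memory word. Thus $\mu\in\cB_2$.
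\end{proof}

\subsection{Proof of Theorem \ref{tlower}}

Let $\gamma$ list the elements of $\Lambda_0$, and put $E_n=\{\varphi_n(X_1^n)=0\}$. If the conclusion fails, Lemma~\ref{llock} applies with $j=2$ and gives $(I,r)$ satisfying \eqref{lock}. Lemma~\ref{linsert} with $\Lambda=\Lambda_1$ then gives $\nu\in\cM$ with $\Lambda(\nu)=\Lambda_1$ and $\nu(E_n)\ge1/r$ for all $n\ge r$. This contradicts the assumption on $\varphi_n$.\qed

\subsection{Proof of Theorem \ref{talg}}

Write $\Lambda=\Lambda(\mu)$. Let $g_t$ and $\ell_t$ be the next-symbol law and the context length at time $t$. Put $p(w)=\mu(X_0=\cdot\mid[w])$ and $g_t^d=p(X_{t-d}^{t-1})$. By martingale convergence, $g_0^d\to g_0$ almost surely and in mean.

We discard null sets without further comment. In particular, we assume that no word of probability zero occurs, that $g_t\in\Lambda$ for all $t$, and that $g_t=p(w)$ whenever a memory word $w$ immediately precedes time $t$.

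\emph{Step 1: empirical laws.} For a word $w$ and a letter $b$, the sum $\sum_{t\in T_n(w)}(1_{\{X_t=b\}}-g_t(b))$ is a sum of at most $n$ martingale differences bounded by $1$. By Azuma's inequality its absolute value exceeds $n^{2/3}/|A|$ with probability at most $2\exp(-n^{1/3}/(2|A|^2))$. There are at most $2n^{1/4}$ words of length at most $D_n$. So, for all large $n$ and all such words with $N_n(w)>0$,
\begin{equation}\label{azuma}
N_n(w)\,\|\hat p_n(w)-\bar g_n(w)\|\le n^{2/3},\qquad
\bar g_n(w)=\frac1{N_n(w)}\sum_{t\in T_n(w)}g_t .
\end{equation}
We record three facts.
\begin{itemize}
\item[(F1)] For all large $n$ and all $w$ with $|w|\le D_n$, every convex set containing the $g_t$, $t\in T_n(w)$, fits $w$.
\item[(F2)] If $\mu[w]>0$ and sets $C_n$ fit $w$ along a sequence of sample sizes, then $\dist(p(w),C_n)\to0$ along that sequence.
\item[(F3)] For each $\rho>0$, uniformly in $z\in\Delta$,
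\[
\frac1n\sum_{D_n<t\le n}(\rho-\|\hat g_{n,t}-z\|)_+\longrightarrow\sum_{\lambda\in\Lambda}\mu(g_0=\lambda)(\rho-\|\lambda-z\|)_+ .
\]
\end{itemize}
Fact (F1) follows from \eqref{azuma}. Fact (F2) holds because $N_n(w)/n\to\mu[w]$ and $\hat p_n(w)\to p(w)$, by the ergodic theorem.

For (F3), fix $d$ and take $n$ so large that $D_n\ge d$ and \eqref{azuma} holds. If $|w|=D_n$, then $g_t^d$ is constant on $T_n(w)$. The triangle inequality gives
\[
\sum_{t\in T_n(w)}\|\hat p_n(w)-g_t\|\le n^{2/3}+2\sum_{t\in T_n(w)}\|g_t^d-g_t\| .
\]
Sum over the at most $n^{1/4}$ words of length $D_n$ and apply the ergodic theorem:
\[
\limsup_n\frac1n\sum_{D_n<t\le n}\|\hat g_{n,t}-g_t\|\le2\int\|g_0^d-g_0\|\,d\mu .
\]
The right side tends to zero as $d\to\infty$. So $\hat g_{n,t}$ may be replaced by $g_t$ in (F3), and (F3) follows because the frequencies of the finitely many values of $g_t$ converge.

\emph{Step 2: some candidate is accepted for all large $n$.} Choose $m$ and $\gamma\in S_m$ with $\{\gamma\}=\Lambda$. Test (H) is eventually passed, by (F1). When $j=3$, the limit in (F3) is positive at each $z=\gamma_i$, so (V) is eventually passed if $r$ is large.

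If $\mu\in\cT$, each $\gamma_i$ equals $p(w_i)$ for some memory word $w_i$. With these words (W) is eventually passed, by (F1).

If $\mu\in\cT_\tau$, the maximal ergodic inequality gives
\[
\mu\Big(\sup_n\frac1n\sum_{t=1}^n1_{\{\ell_t>d_h\}}>2^{-h}\Big)\le2^h\mu(\ell>d_h)=O(2^{-h}).
\]
Hence there is an $r$, depending on the sample path, such that the supremum is at most $2^{-h}$ for all $h\ge r$. If $\ell_t\le d_h\le D_n$, then $X_{t-d_h}^{t-1}$ is a memory word, and $\{\gamma\}$ fits it by (F1). So (T) is eventually passed with this $r$.

\emph{Step 3: a candidate accepted infinitely often has the right value.} By compactness of $S_m$, there is a sequence of sample sizes along which the accepted vectors converge to some $\gamma\in S_m$. We pass to the limit in each test that is used.
\begin{itemize}
\item From (H) and (F2), $p(w)\in\conv\gamma$ whenever $\mu[w]>0$. Since $g_0^d\to g_0$, we get $\Lambda\subset\conv\gamma$.
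\item From (W) and (F2), $\mu[w_i]>0$, and $p(w)=\gamma_i$ for every word $w$ of positive probability ending in $w_i$. So $g_0=\gamma_i$ almost surely on $[w_i]$, and $\{\gamma\}\subset\Lambda$.
\item From (T) and (F2), $\mu(g_0^{d_h}\notin\{\gamma\})\le2^{-h}$ for all $h\ge r$. Hence $\Lambda\subset\{\gamma\}$.
\item From (V) and (F3), $\dist(\gamma_i,\Lambda)<\rho_m$ for each $i$.
\end{itemize}
For each $j$ these conclusions give (R$j$). Therefore $v_m=F(\Lambda)$, by Definition~\ref{dcover}(b).

Only finitely many candidates precede the one found in Step 2. By Step 3 that candidate has the right value, and each earlier candidate with a wrong value is accepted only finitely often. The theorem follows.\qed

\subsection{Proof of Theorem \ref{tcrit}}

Theorem~\ref{talg} and the inclusion $\cM\subset\cT_\tau$ show that (iii) implies (ii), and (ii) implies (i). Put $\cB_1=\cM$. In each case $\cM\subset\cB_j\subset\cC$. It remains to construct a cover of type $j$ from an estimator $\hat F_n$ that is consistent on $\cB_j$. A closed subset of $\Delta^k$ is a countable union of compact sets, so it is enough to find countably many closed sets satisfying (a) and (b).

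\emph{Type 1.} For each $k$, labelling $I$, integer $r$ and value $v$, take the set of $\gamma\in\Delta^k$ such that $\mu_{I,\gamma}(\hat F_n=v)\ge1/r$ for all $n\ge r$. Give it the value $v$. It is closed by continuity. Consistency at the chains $\mu_{I,\gamma}$ with $\{\gamma\}\in\cH$ gives both (a) and (b).

\emph{Type 2.} For each $(k,I,r,v)$, take the set of $\gamma\in\Delta^k$ satisfying \eqref{lock} with $j=2$ and $E_n=\{\hat F_n=v\}$. Give it the value $v$. There are countably many such sets, and each is closed by continuity. Lemma~\ref{llock}, applied with $v=F(\{\gamma\})$, gives (a).

For (b), let $\gamma$ belong to one of these sets and let $\Lambda\in\cH$ satisfy (R2). Lemma~\ref{linsert} gives $\nu\in\cM$ with $\Lambda(\nu)=\Lambda$ and $\nu(\hat F_n=v)\ge1/r$ for all $n\ge r$. Consistency at $\nu$ forces $F(\Lambda)=v$.

\emph{Type 3.} For each $(k,I,r,v)$ and rational $\rho>0$, take the set of $\gamma\in\Delta^k$ that satisfy \eqref{lock} with $j=3$ and $E_n=\{\hat F_n=v\}$, and for which, for every $i$,
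\begin{equation}\label{cone}
z\in\conv\gamma,\quad\|z-\gamma_i\|<\rho\quad\Longrightarrow\quad\gamma_i+2r(z-\gamma_i)\in\conv\gamma .
\end{equation}
Give it the value $v$ and the radius $\rho$.

This set is closed. Condition \eqref{lock} says that, for each labelling $J$ and each $n\ge r$, either $\mu_{J,\gamma}(J\ne I)\ge1/r$ or $\mu_{J,\gamma}(E_n)\ge1/r$, and this is a closed condition on $\gamma$. For \eqref{cone}, let $\gamma^{(h)}\to\gamma$ with each $\gamma^{(h)}$ satisfying it, and let $z=\sum_lc_l\gamma_l$ be a convex combination with $\|z-\gamma_i\|<\rho$. For large $h$, \eqref{cone} applies to $\gamma^{(h)}$ and the point $\sum_lc_l\gamma^{(h)}_l$, and its conclusion passes to the limit.

For any given $\gamma$ and $r$, \eqref{cone} holds once $\rho$ is small. Indeed, $\conv\gamma$ is defined by finitely many affine inequalities. Those that are tight at $\gamma_i$ are preserved by dilations about $\gamma_i$, and the others hold throughout a neighbourhood of $\gamma_i$. Together with Lemma~\ref{llock}, this gives (a).

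Finally, let $\gamma$ belong to one of these sets and let $\Lambda\in\cH$ satisfy (R3). For each $i$ there is $z\in\Lambda\subset\conv\gamma$ with $\|z-\gamma_i\|<\rho$. By \eqref{cone},
\[
z\in\Big(1-\frac1{2r}\Big)\gamma_i+\frac1{2r}\conv\gamma .
\]
So Lemma~\ref{linsert} applies with $j=3$, and $F(\Lambda)=v$ follows as for type 2.\qed

\begin{thebibliography}{99}

\bibitem[Blum and Blum(1975)]{BB75}
\textsc{Blum, L.} and \textsc{Blum, M.} (1975). Toward a mathematical theory of inductive inference. Information and Control \textbf{28} 125--155.

\bibitem[Csisz\'ar and Talata(2006)]{CT06}
\textsc{Csisz\'ar, I.} and \textsc{Talata, Z.} (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. IEEE Trans. Inform. Theory \textbf{52} 1007--1016.

\bibitem[Dembo and Peres(1994)]{DP94}
\textsc{Dembo, A.} and \textsc{Peres, Y.} (1994). A topological criterion for hypothesis testing. Ann. Statist. \textbf{22} 106--117.

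\bibitem[Gallo and Leonardi(2015)]{GL15}
\textsc{Gallo, S.} and \textsc{Leonardi, F.} (2015). Nonparametric statistical inference for the context tree of a stationary ergodic process. Electron. J. Stat. \textbf{9} 2076--2098.

\bibitem[Garc\'{\i}a and Gonz\'alez-L\'opez(2010)]{GG10}
\textsc{Garc\'{\i}a, J. E.} and \textsc{Gonz\'alez-L\'opez, V. A.} (2010). Minimal Markov models. arXiv:1002.0729.

\bibitem[Garc\'{\i}a and Gonz\'alez-L\'opez(2017)]{GG17}
\textsc{Garc\'{\i}a, J. E.} and \textsc{Gonz\'alez-L\'opez, V. A.} (2017). Consistent estimation of partition Markov models. Entropy \textbf{19} 160.

\bibitem[J\"a\"askinen et al.(2014)]{JXCK14}
\textsc{J\"a\"askinen, V.}, \textsc{Xiong, J.}, \textsc{Corander, J.} and \textsc{Koski, T.} (2014). Sparse Markov chains for sequence data. Scand. J. Stat. \textbf{41} 639--655.

\bibitem[Keane and Smorodinsky(1977)]{KS77}
\textsc{Keane, M.} and \textsc{Smorodinsky, M.} (1977). A class of finitary codes. Israel J. Math. \textbf{26} 352--371.

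\bibitem[Majumder et al.(2022)]{MLM22}
\textsc{Majumder, T.}, \textsc{Lahiri, S.} and \textsc{Martin, D.} (2022). Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485.

\bibitem[Morvai and Weiss(2005)]{MW05}
\textsc{Morvai, G.} and \textsc{Weiss, B.} (2005). On classifying processes. Bernoulli \textbf{11} 523--532.

\bibitem[Morvai and Weiss(2007)]{MW07}
\textsc{Morvai, G.} and \textsc{Weiss, B.} (2007). On estimating the memory for finitarily Markovian processes. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{43} 15--30.

\bibitem[Nobel(2006)]{N06}
\textsc{Nobel, A.} (2006). Hypothesis testing for families of ergodic processes. Bernoulli \textbf{12} 251--269.

\bibitem[Ornstein and Weiss(2007)]{OW07}
\textsc{Ornstein, D.} and \textsc{Weiss, B.} (2007). Entropy is the only finitely observable invariant. J. Mod. Dyn. \textbf{1} 93--105.

\bibitem[Ryabko(2009)]{R09}
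\textsc{Ryabko, D.} (2009). A criterion for hypothesis testing for stationary processes. arXiv:0905.4937.

\bibitem[Ryabko(2010)]{R10}
\textsc{Ryabko, D.} (2010). Discrimination between B-processes is impossible. J. Theoret. Probab. \textbf{23} 565--575.

\bibitem[Shields(1996)]{S96}
\textsc{Shields, P. C.} (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. Amer. Math. Soc., Providence, RI.

\end{thebibliography}
\end{document}
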